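# Near-optimal robustness-consistency tradeoffs for metrical task systems on every metric space

Claude

*Autonomous unpublished manuscript*

## Abstract

We study algorithms for *metrical task systems* (MTS) that stay within a factor $1+\epsilon$ of untrusted advice and within a bounded factor of a baseline algorithm. The second factor is known to be $e^{(2+o(1))/\epsilon}$ on the worst metric space. We characterize it on *every* metric space, through a geometric quantity that we call the escape index. The index is a lower bound for all randomized algorithms. Our algorithm, GATE, matches it up to an absolute constant after an arbitrarily small constant-factor change in $\epsilon$, and up to $\mathcal O(1/\epsilon)$ with no change. Its ratio is always $\mathcal O(e^{2/\epsilon})$ and is often far smaller. For all ultrametrics and all concave powers of a metric, whatever their size or diameter, it is $2^{(1/2+o(1))\log_2^2(1/\epsilon)}$, and the constant $1/2$ is optimal. A version of GATE that does not know the space loses a factor $\mathcal O(\log(1/\epsilon))$, which we show is unavoidable.

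## 1 INTRODUCTION

In a *metrical task system*, a player moves in a metric space $(X,d)$ in response to cost functions that arrive online. It pays for each state it occupies and for the distance it travels. On worst-case $n$-point spaces, the best competitive ratio is $2n-1$ for deterministic algorithms (Borodin et al., 1992) and $\Theta(\log^2 n)$ for randomized ones (Bubeck et al., 2021, 2023).

*Learning-augmented* algorithms try to do better by consulting untrusted advice (Lykouris and Vassilvitskii, 2018; Purohit et al., 2018). They should nearly match the advice (*consistency*) and remain competitive when it fails (*robustness*). For MTS, the usual approach is to combine the advice ADV with a competitive baseline ROB.

Antoniadis et al. (2020) give a combination within a factor $9$ of both algorithms, and another within a factor $1+\epsilon$ of both plus an additive term that grows with the diameter. Christianson, Shen, and Wierman (2023) remove the additive term. Their algorithm DART is within a factor $1+\epsilon$ of ADV and $2^{\mathcal O(1/\epsilon)}$ of ROB, and they prove a $2^{\Omega(1/\epsilon)}$ lower bound on a subset of the line. Ali (2026) improves the factor to $(2e+o(1))e^{2/\epsilon}$, through a comparison theorem that covers both MTS and metric matching, and shows that the exponent $2$ is optimal.

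These bounds are tight for the worst space, but they assign the same price to all spaces. Better tradeoffs are known with a diameter-dependent additive term, or for restricted cost functions, as in convex function chasing and $k$-server (Christianson et al., 2022, 2023; Chen et al., 2026). For unrestricted costs, a basic question is left: *What is the best tradeoff on a given metric space, and what feature of the space makes it exponential?*

**Contributions.** We define the *escape index* $\mathcal E_X$ of a space through a scalar recursion along its walks. For any $\theta\in(0,\frac12]$, our algorithm GATE is $(1+\epsilon)$-consistent and has ratio
$$\mathcal O\Big(\frac1\theta\,\mathcal E_X\Big(\frac{2}{(1-\theta)\epsilon}\Big)\Big)$$
against ROB (Theorem 3.1). On every space, every $(1+\epsilon)$-consistent algorithm has ratio at least $\mathcal E_X(2/\epsilon)$ (Theorem 4.1). If the space is not known in advance, GATE loses an additional factor $\mathcal O(\log(1/\epsilon))$, and this loss is necessary (Theorem 3.2, Proposition 4.2). We also show that the leading constant $2e$ in Ali's bound is optimal (Theorem 4.3).

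Estimating the index gives the bounds in Table 1. The tradeoff is quasi-polynomial on ultrametrics and under concave switching costs (Theorem 5.1), and polynomial on trees of bounded depth (Theorem 5.2). In general, its exponential rate is determined by the nearly straight paths that lead away from the initial state (Theorem 5.3).

**Table 1:** Ratio against ROB at consistency $1+\epsilon$, without additive terms. New results are in bold.

| Space | Reference | Upper bound | Lower bound |
|---|---|---|---|
| Worst case | Christianson et al. (2023) | $2^{\mathcal O(1/\epsilon)}$ | $2^{\Omega(1/\epsilon)}$ |
| Worst case | Ali (2026) | $(2e+o(1))e^{2/\epsilon}$ | $e^{(2-o(1))/\epsilon}$ |
| Worst case | **Theorem 4.3** | | $(2-\epsilon)e^{1+2/\epsilon}$ |
| Each space $X$ | **Theorems 3.1, 4.1** | $\mathcal O\big(\frac1\theta\mathcal E_X(\frac2{(1-\theta)\epsilon})\big)$ | $\mathcal E_X(\frac2\epsilon)$ |
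| Ultrametrics, concave powers | **Theorem 5.1** | $2^{(\frac12+o(1))\log_2^2(1/\epsilon)}$ | the same, for the class |
| Trees of fixed depth $H$ | **Theorem 5.2** | $\mathcal O(\epsilon^{-H})$ | $\Omega(\epsilon^{-H})$, for the class |

We take two ideas from Christianson et al. (2023): the expected distance to the advice as a potential, and lower bounds that threaten to force the player onto the advice. Treating consistency as a budget appears in Lechowicz et al. (2024) and Ali (2026), and doubling the cost of a reference algorithm is classical (e.g., Azar et al., 1993). The new ingredients are the escape index and a reserve rule that decides how much probability may remain with ROB as its cost grows.

**Notation.** The initial state is $o\in X$, and $|z|=d(o,z)$. The point $o$ is part of the space, which has at least two points. Throughout, $\epsilon\in(0,1]$ and $N=2/\epsilon$. Asymptotics are for $\epsilon\to0$. Implied constants are absolute unless stated otherwise.

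## 2 MODEL & PRELIMINARIES

This section fixes the model, defines the escape index, and gives an example on which the worst-case tradeoff is far from the truth.

### 2.1 Metrical Task Systems

The player starts at $x_0=o$. At each time $t=1,\dots,T$ it sees $f_t:X\to[0,\infty]$, chooses $x_t$, and pays $d(x_{t-1},x_t)+f_t(x_t)$. The horizon is unknown, and the input does not depend on the player's random choices.

Before choosing $x_t$, the player sees the states $a_t$ of ADV and $r_t$ of ROB. Both start at $o$ and have finite costs. We write $\ell_t=d(a_{t-1},a_t)+f_t(a_t)$, and $A_t$ and $R_t$ for the total costs of ADV and ROB through time $t$. Note that $|a_t|\le A_t$ and $|r_t|\le R_t$.

### 2.2 Consistency, Robustness, and Bicompetitiveness

**Definition 2.1.** *An algorithm is **$(1+\epsilon,\rho)$-bicompetitive** on $X$ if, for every input and every pair of trajectories of* ADV *and* ROB,
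$$\mathbb E[\mathrm C_{\rm ALG}]\le\min\{(1+\epsilon)A_T,\ \rho R_T\}.$$
*The infimum of achievable $\rho$ is denoted by $\rho_X(\epsilon)$.*

The first inequality is *$(1+\epsilon)$-consistency*. An algorithm is *$\rho$-robust* if its expected cost is at most $\rho$ times the offline optimum. If ROB is $b$-competitive, then a $(1+\epsilon,\rho)$-bicompetitive algorithm is $\rho b$-robust. We allow no additive constants, as in the bound proved for DART. Randomized ADV and ROB are handled by conditioning on their trajectories.

### 2.3 The Escape Index

A *walk* from $z$ consists of points $z_0=z,z_1,\dots,z_n$, with $n\ge0$, and lengths $\ell_i\ge d(z_{i-1},z_i)$. Given $Q_0\ge0$, its *levels* are
$$Q_i=\frac{Q_{i-1}|z_{i-1}|+\ell_i}{g_i},\qquad g_i=\frac{|z_{i-1}|+|z_i|-\ell_i}{2},\tag{1}$$
with $Q_i=\infty$ if $g_i\le0$ or $Q_{i-1}=\infty$. When $\ell_i=d(z_{i-1},z_i)$, the number $g_i$ is the Gromov product of the two points at $o$ (Gromov, 1987).

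To interpret (1), let ADV follow the walk while ROB rests at $o$. Then $Q_i/M$ is the probability that a player with consistency $1+2/M$ can afford to have moved to $o$.

Let $L_i=\ell_1+\dots+\ell_i$. Following the walk to $z_i$ and then going to $o$ costs $c_i=L_i+|z_i|$. For $u>Q_0$, let $c(u)=c_i$, where $i$ is the last index with $Q_i<u$.

**Definition 2.2.** *For $M\ge2$ and $0\le Q<M$, let*
$$V_M(z,Q)=\sup\int_Q^M c(u)\,du,$$
*where the supremum is over walks from $z$ with $Q_0=Q$. Set $V_M(z,Q)=0$ for $Q\ge M$. The **escape index** of $X$ is*
$$\mathcal E_X(M)=\sup_{z\ne o}\frac1{2M|z|}\int_1^M V_M(z,Q)\,dQ.$$

The following estimates are proved in Supplementary Section A.

**Proposition 2.3.** *Let $M\ge2$ and $K_0=1020$. Then:*

i. $M/16\le\mathcal E_X(M)\le e^{M-1}/M$.

ii. $V_M(z,Q)\le K_0M\mathcal E_X(M)\,|z|/(Q+1)$ *for all $z\in X$ and $Q\ge0$.*

iii. $\mathcal E_X(M+1)=\mathcal O(\mathcal E_X(M))$.

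### 2.4 Example: Concave Switching Costs

Suppose that changing a capacity from $x$ to $y$ costs $|x-y|^p$ with $0<p<1$, so that large changes enjoy economies of scale. Let ADV move along a ray with $|a_t|=2^{t-1}$ and no service cost. Let ROB stay at $o$, paying $1$ at the first step and nothing later.

DART gives the advice weight $1$ at time $1$. Each later update lowers this weight by at most $\epsilon\ell_t/(4|a_{t-1}|)\le\epsilon/2$. Its expected cost therefore reaches $2^{\lfloor1/\epsilon\rfloor-1}$, and its ratio is exponential.

However, every step of this advice is a detour: its length exceeds the distance gained from $o$. Probability held at $o$ avoids the detour, and the saving can pay to move more probability there. In (1), this appears as a factor $|z_{i-1}|/g_i>1$ that compounds. Theorem 5.1 shows that the optimal ratio on this space is quasi-polynomial.

## 3 A BICOMPETITIVE ALGORITHM FOR EVERY METRIC SPACE

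GATE (**G**eometry-**A**ware **T**hreshold **E**scape, Algorithm 1) follows ROB with probability $Q_t/M$. It raises $Q_t$ according to (1), which uses a fraction $1-\theta$ of the consistency budget. The remaining fraction pays for the costs incurred while following ROB. It is divided into *reserves* $h_t(k)$, one for each $k\in I=\{0,\dots,\lceil M\rceil-1\}$. Roughly, the probability between levels $k$ and $k+1$ may stay with ROB as long as the cost of ROB is below $h_t(k)$.

> **Algorithm 1:** GATE(ADV, ROB; $\epsilon,\theta$)
>
> Set $M=\frac2{(1-\theta)\epsilon}$ and $Q_0=0$. Draw $U$ uniformly from $(0,M)$. For $t=1,\dots,T$:
>
> 1. Observe $f_t,a_t,r_t$, and compute the reserves $h_t(\cdot)$.
> 2. Let $y_t$ be the least $2^j\ge R_t$ with $j\in\mathbb Z$, or $0$ if $R_t=0$.
> 3. Let $\kappa_t$ be the least $k\in I$ with $h_t(k)\le y_t$, or $M$ if there is none.
> 4. Let $g_t=\frac12(|a_{t-1}|+|a_t|-\ell_t)$. Let $G_t=(Q_{t-1}|a_{t-1}|+\ell_t)/g_t$ if $g_t>0$, and $G_t=\infty$ otherwise.
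> 5. Set $Q_t=\min\{G_t,\kappa_t\}$. Play $r_t$ if $U\le Q_t$, and $a_t$ otherwise.

When the space is known, as is usual in MTS, we use
$$h_t(k)=\frac{\theta}{32K_0\,\mathcal E_X(M)}\Big(A_t+\frac1M\max_{0\le s\le t}V_M(a_s,k)\Big).\tag{2}$$

**Theorem 3.1.** *Let $X$ be any metric space, and let $\epsilon\in(0,1]$ and $\theta\in(0,\frac12]$. For MTS on $X$, or any special case of it,* GATE *with reserves (2) is*
$$\Big(1+\epsilon,\ \mathcal O\Big(\frac1\theta\,\mathcal E_X\Big(\frac2{(1-\theta)\epsilon}\Big)\Big)\Big)\text{-bicompetitive.}$$

The proof is in Supplementary Sections B.1 and B.2. For consistency, we route every switch through $o$ and charge the visits to ROB to the reserves. For the bound against ROB, we consider the last time the cap $\kappa_t$ holds the level below $M$. After that time the levels obey (1), so $V_M$ bounds the remaining cost.

Taking $\theta=\epsilon/(2+\epsilon)$ gives $M=N+1$. Proposition 2.3(i) and (iii) then give the following.

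**Corollary 3.1.1.** *With $\theta=\epsilon/(2+\epsilon)$,* GATE *is $(1+\epsilon,\mathcal O(\mathcal E_X(2/\epsilon)/\epsilon))$-bicompetitive. On every space, this ratio is $\mathcal O(e^{2/\epsilon})$.*

There is also an explicit choice of reserves that needs no knowledge of $X$:
$$h_t(k)=\frac{\theta A_t}{2J(k+1)},\qquad J=\sum_{j\in I}\frac1{j+1}.\tag{3}$$
With this choice, the guarantee depends only on the part of the space that the advice visits.

**Theorem 3.2.** GATE *with reserves (3) is $(1+\epsilon)$-consistent. For every subspace $Y\subseteq X$ that has at least two points and contains $o,a_1,\dots,a_T$,*
$$\mathbb E[\mathrm C_{\rm GATE}]\le\mathcal O\Big(\frac{\log(2/\epsilon)}\theta\,\mathcal E_Y\Big(\frac2{(1-\theta)\epsilon}\Big)\Big)R_T.$$

This is proved in Supplementary Section B.3.

## 4 FUNDAMENTAL LIMITS ON EVERY METRIC SPACE

The escape index is defined through one particular way of leaving the advice. The next theorem, proved in Supplementary Section C.1, shows that it constrains all algorithms.

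**Theorem 4.1.** *For every metric space $X$ and every $\epsilon\in(0,1]$, we have $\rho_X(\epsilon)\ge\mathcal E_X(2/\epsilon)$. The same lower bound holds for the robustness of any randomized $(1+\epsilon)$-consistent algorithm for MTS on $X$.*

Consequently, the ratio of GATE is $\mathcal O(\rho_X((1-\theta)\epsilon)/\theta)$. For example, on every space it is within an absolute constant of the best ratio available at consistency $1+0.99\epsilon$. At equal consistency,
$$\mathcal E_X(2/\epsilon)\le\rho_X(\epsilon)\le\mathcal O(1/\epsilon)\,\mathcal E_X(2/\epsilon).\tag{4}$$

We next ask whether the extra factors in Section 3 are needed. Call an algorithm *metric-oblivious* if its decisions use only the requests, the two trajectories, and the distances among $o$ and the states that have had finite cost so far. GATE with reserves (3) is such an algorithm. Its logarithmic loss is necessary, as we prove in Supplementary Section C.2.

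**Proposition 4.2.** *For every sufficiently small $\epsilon$ and every metric-oblivious $(1+\epsilon)$-consistent algorithm, there is a three-point space $X$ on which its ratio against* ROB *is $\Omega(\log(1/\epsilon))\,\rho_X(\epsilon/2)$.*

Both ends of (4) are also attained. The left end is tight up to a constant on two points, by Proposition 2.3(i) and Theorem 5.2. The right end is tight on the line, by Proposition 2.3(i) and the following theorem.

**Theorem 4.3.** *For every $\epsilon\in(0,1]$, we have $\rho_{\mathbb R}(\epsilon)\ge1+(2-\epsilon)e^{1+2/\epsilon}$.*

This matches the upper bound of Ali (2026), including its leading constant. The proof, in Supplementary Section C.3, sends ADV and ROB in opposite directions. The instances resemble randomized linear search with a predicted direction (Angelopoulos et al., 2024). An MTS algorithm sees both trajectories while a searcher does not, so we give a separate argument.

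## 5 LOCATING THE EXPONENTIAL ROBUSTNESS BARRIER

Sections 3 and 4 reduce the tradeoff on $X$ to the study of (1). We apply this reduction in three ways. The proofs are in Supplementary Section D, and every upper bound is achieved by GATE.

**Ultrametrics and concave costs.** Call $X$ an *$s$-snowflake*, for $s>1$, if $d^s$ is a metric. The $p$th power of any metric, with $0<p<1$, is a $(1/p)$-snowflake. An ultrametric, such as the leaf metric of a hierarchically separated tree, is an $s$-snowflake for every $s$.

**Theorem 5.1.** *On every $s$-snowflake,*
$$\rho_X(\epsilon)\le2^{(1/2+o(1))\log_2^2(1/\epsilon)},$$
*where the $o(1)$ term depends only on $s$ and $\epsilon$. A matching lower bound holds on every nonzero normed space with the metric $\|x-y\|^p$, $0<p<1$. It also holds on the ultrametric $\{0,1,2,4,\dots\}$ with $o=0$ and $d(x,y)=\max\{x,y\}$ for $x\neq y$.*

Thus any fixed amount of concavity removes the exponential price, even with arbitrary cost functions and infinite diameter.

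**Trees of bounded depth.** Here the tradeoff is polynomial, regardless of the number of states and the edge lengths.

**Theorem 5.2.** *Let $X$ be a tree with positive edge lengths in which every vertex is at most $H$ edges from $o$. Then $\rho_X(\epsilon)=\mathcal O(H(2/\epsilon)^H)$. For fixed $H$, the order $\epsilon^{-H}$ is optimal for this class.*

**The exponential rate.** Consider a walk in $X\setminus\{o\}$ with $\ell_i=d(z_{i-1},z_i)$. Its *relative length* is $\sum_i\ell_i/|z_{i-1}|$, and its *bend* is $\sum_i\ln(|z_{i-1}|/g_i)\in[0,\infty]$. The bend is zero exactly when $|z_i|=|z_{i-1}|+\ell_i$ for all $i$, that is, when the walk leads straight away from $o$.

Let $S(L,\eta)$ be the supremum of $|z_n|/|z_0|$ over such walks with relative length at most $L$ and bend at most $\eta$. Let $S(L)=\inf_{\eta>0}S(L,\eta)$.

**Theorem 5.3.** *For every space $X$, the limit $\gamma_X=\lim_{L\to\infty}\frac1L\ln S(L)\in[0,1]$ exists, and*
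$$\rho_X(\epsilon)=e^{(2\gamma_X+o(1))/\epsilon}.$$
*For $X=\{0,1,\lambda,\lambda^2,\dots\}\subset\mathbb R$ with $o=0$ and $\lambda>1$, we have $\gamma_X=\frac{\ln\lambda}{\lambda-1}$.*

The tradeoff is therefore exponential exactly when $\gamma_X>0$. The case $\lambda=2$ contains the lower-bound instances of Christianson et al. (2023), and there the optimal ratio is $2^{(2+o(1))/\epsilon}$.

## 6 CONCLUDING REMARKS

One scalar recursion governs the price of $(1+\epsilon)$-consistency on every metric space. It gives a near-optimal algorithm for each space, determines the exponential rate, and yields tight quasi-polynomial bounds for ultrametrics and concave switching costs.

Two questions remain. (i) Is there a comparably simple quantity within a constant factor of $\rho_X(\epsilon)$ at exactly the same $\epsilon$? Theorem 4.3 shows that the escape index is not one. (ii) If $X$ admits a $b$-competitive algorithm, our bounds place the optimal robustness between $\mathcal E_X(2/\epsilon)$ and $\mathcal O(b\,\mathcal E_X(4/\epsilon))$. On which spaces is the factor $b$ necessary?

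---

# Supplementary Material

## A Proof of Proposition 2.3

We first record some properties of walks.

**Lemma A.1.** *Consider a walk and an index $i\ge1$ with $Q_i<\infty$.*

(a) $0<g_i\le\min\{|z_{i-1}|,|z_i|\}$. *Hence $Q_i\ge Q_{i-1}+\ell_i/|z_{i-1}|$ and $Q_i\ge Q_{i-1}|z_{i-1}|/g_i$.*

(b) $c_{i-1}\le c_i\le(1+2(Q_i-Q_{i-1}))\,c_{i-1}$.

(c) $|z_i|\le|z_0|+L_i\le e^{Q_i-Q_0}|z_0|$. *Hence $c_i\le2e^{Q_i-Q_0}|z_0|$.*

(d) *If $Q_0>0$, then $c_i\le2(1+\ln(Q_i/Q_0))\max_{j\le i}|z_j|$.*

(e) *$V_M(z,\cdot)$ is nonincreasing, $V_M(o,\cdot)=0$, and $V_M(z_0,Q_0)\ge V_M(z_1,Q_1)$.*

*Proof.* We have $\big||z_i|-|z_{i-1}|\big|\le\ell_i$. This gives (a), and also $0\le c_i-c_{i-1}\le2\ell_i$. By (a), $\ell_i\le(Q_i-Q_{i-1})|z_{i-1}|$. Since $|z_{i-1}|\le c_{i-1}$, we get (b). Since $|z_{i-1}|\le|z_0|+L_{i-1}$, we get (c) by induction.

For (d), the definition of $g_j$ gives
$$c_i=2|z_i|-|z_0|+2\sum_{j\le i}(|z_{j-1}|-g_j).$$
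By (a), $|z_{j-1}|-g_j\le|z_{j-1}|\ln(|z_{j-1}|/g_j)\le|z_{j-1}|\ln(Q_j/Q_{j-1})$. Summing proves (d).

For (e), raising $Q_0$ cannot lower any level, so by (b) it cannot raise $c(u)$. A walk from $o$ has $c_0=0$ and all later levels infinite. Finally, prepending a step of length $\ell_1$ to a walk adds $\ell_1$ to $c(u)$ for all $u>Q_1$. ∎

Write $\mathcal E=\mathcal E_X(M)$ and $V=V_M$.

**Part (i).** The walk with no steps and Lemma A.1(c) give
$$(M-Q)|z|\le V(z,Q)\le2e^{M-Q}|z|.$$
Integrating gives $\frac{(M-1)^2}{4M}\le\mathcal E\le\frac{e^{M-1}}M$. The left side is at least $M/16$.

**Part (ii).** Assume $z\ne o$ and $Q<M$. If $Q\ge2$, monotonicity gives $(Q-1)V(z,Q)\le2M\mathcal E|z|$, and so
$$V(z,Q)\le6M\mathcal E|z|/(Q+1).\tag{5}$$

If $Q<2$, fix a walk from $z$ and let $s$ be its last index with $Q_s<2$. Then $|z|+L_s\le e^2|z|$ and $c_s\le2e^2|z|$. If $s$ is the final index or $Q_{s+1}\ge M$, then $\int_Q^Mc\le2e^2M|z|$.

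Otherwise, let $P=Q_{s+1}\in[2,M)$. Since $\ell_{s+1}\le P|z_s|$, both $L_{s+1}$ and $|z_{s+1}|$ are at most $(1+P)e^2|z|$. Using (5) and $M+3\le40\mathcal E$, we get
$$\int_Q^Mc\le Mc_s+ML_{s+1}+V(z_{s+1},P)\le e^2M|z|(M+3+6\mathcal E)\le46e^2M\mathcal E|z|.$$
This bound also covers the preceding case. The claim follows because $Q+1<3$ and $138e^2<1020$.

**Part (iii).** Fix a walk with $Q_0=Q\le M-1$. Let $s$ be the last index with $Q_s\le M-1$, and $t$ the last with $Q_t<M+1$. Then $M-Q_s\ge1$ and $\int_Q^Mc\ge(M-Q_s)c_s$. If $t>s$, Lemma A.1(b) gives
$$c_{s+1}\le(3+2(M-Q_s))c_s\le5(M-Q_s)c_s,\qquad c_t\le e^4c_{s+1}.$$
Whether or not $t>s$, it follows that $\int_M^{M+1}c\le c_t\le5e^4\int_Q^Mc$. Hence $V_{M+1}(z,Q)\le(1+5e^4)V_M(z,Q)$ for $Q\le M-1$.

For $Q>M-1$ we have $V_{M+1}(z,Q)\le2e^2|z|$. Integrating gives $\mathcal E_X(M+1)\le(1+5e^4)\mathcal E+e^2$. This suffices, since $\mathcal E\ge1/8$. ∎

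## B Proofs for Section 3

### B.1 Analysis for General Reserves

**Lemma B.1.** *Let $V_M$ be computed in any subspace containing $o,a_1,\dots,a_T$. Suppose the reserves satisfy the following for $0\le t\le T$ and $k\in I$:*

(R1) *$h_t(k)\ge0$ is nondecreasing in $t$ and nonincreasing in $k$;*

(R2) $\sum_{k\in I}h_t(k)\le\theta A_t/2$;

(R3) $A_t+V_M(a_t,k)/M\le Kh_t(k)$.

*Then $\mathbb E[\mathrm C_{\rm GATE}]\le\min\{(1+\epsilon)A_T,\ (4K+8)R_T\}$.*

*Proof.* Say that GATE follows ROB at time $t$ if $U\le Q_t$, and follows ADV otherwise. It follows ADV at time $0$. A *visit* is a maximal interval during which it follows ROB. Define
$$b_t=\ell_t\,\mathbb 1\{U>Q_t\}+|a_{t-1}|\,\mathbb 1\{\text{GATE switches at time }t\}.$$

The steps of a visit $[s,t]$ cost at most
$$|a_{s-1}|+|r_s|+f_s(r_s)+R_t-R_s\le|a_{s-1}|+R_t.$$
The next step, if there is one, costs at most $R_t+|a_t|+\ell_{t+1}$. Therefore
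$$\mathrm C_{\rm GATE}\le\sum_{t=1}^Tb_t+Z,\qquad Z=\sum_{\text{visits }[s,t]}2y_t.\tag{6}$$

*The cost of visits.* Let $\kappa_t(y)$ be the cap in line 3 with $y$ in place of $y_t$. By (R1), it is nondecreasing in $t$, and it is at most the number of $k\in I$ with $h_t(k)>y$.

Lemma A.1(a) gives $G_{t+1}\ge Q_t$, so $Q_{t+1}\ge Q_t$ whenever $y_{t+1}=y_t$. Thus distinct visits end at times with distinct values of $y_t$. A visit that ends with $y_t=2^j$ requires $U\le\kappa_T(2^j)$. Hence $Z\le4y_T\le8R_T$, and by (R2),
$$\mathbb E[Z]\le\frac2M\sum_{j\in\mathbb Z}2^j\kappa_T(2^j)\le\frac2M\sum_{k\in I}\ \sum_{j:\,2^j<h_T(k)}2^j\le\frac4M\sum_{k\in I}h_T(k)\le\theta\epsilon A_T.\tag{7}$$

*Consistency.* Let $\phi_t=Q_t|a_t|/M$. We have
$$\mathbb E[b_t]=(1-Q_t/M)\ell_t+|Q_t-Q_{t-1}|\,|a_{t-1}|/M.$$
There are two cases.

(1) If $Q_t\ge Q_{t-1}$, then
$$\mathbb E[b_t]+\phi_t-\phi_{t-1}=\ell_t+\tfrac2M\big(Q_tg_t-Q_{t-1}|a_{t-1}|\big)\le\big(1+\tfrac2M\big)\ell_t.$$
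The inequality follows from $Q_t\le G_t$ when $g_t>0$, and is immediate otherwise.

(2) If $Q_t<Q_{t-1}$, then
$$\mathbb E[b_t]+\phi_t-\phi_{t-1}=\ell_t+\tfrac{Q_t}M\big(|a_t|-|a_{t-1}|-\ell_t\big)\le\ell_t.$$

Since $\phi_0=0\le\phi_\tau$, summing gives, for every $\tau\le T$,
$$\sum_{t\le\tau}\mathbb E[b_t]\le(1+(1-\theta)\epsilon)A_\tau.\tag{8}$$
Together, (6)–(8) prove consistency.

*The bound against ROB.* Let $\tau$ be the last time with $Q_\tau=\kappa_\tau(y_\tau)<M$. Time $0$ qualifies, because $y_0=0$ and (R2) forces $h_0=0$. Then $Q_\tau\in I$ and $h_\tau(Q_\tau)\le y_\tau$.

For $t>\tau$ we have $Q_t=\min\{G_t,M\}$. So $Q_\tau,\dots,Q_T$ are the levels of the walk $a_\tau,\dots,a_T$, truncated at $M$. If $U\le Q_\tau$, then $\sum_{t>\tau}b_t=0$. Otherwise, GATE follows this walk up to its last level below $U$ and then switches at most once, so $\sum_{t>\tau}b_t\le c(U)$. By (8) and (R3),
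$$\sum_{t=1}^T\mathbb E[b_t]\le2A_\tau+\frac{V_M(a_\tau,Q_\tau)}M\le2Kh_\tau(Q_\tau)\le2Ky_\tau\le4KR_T.$$
Adding $Z\le8R_T$ completes the proof. ∎

### B.2 Proof of Theorem 3.1

Write $\mathcal E=\mathcal E_X(M)$ and $V=V_M$. The reserves (2) satisfy (R1), and they satisfy (R3) with $K=32K_0\mathcal E/\theta$. It remains to prove (R2).

For $z\ne o$, let $B(z)=\{z':d(z,z')\le|z|/2\}$ and $V^*(z,k)=\sup_{z'\in B(z)}V(z',k)$. A step from $z$ to $z'\in B(z)$ of length $d(z,z')$ has $g\ge|z|/2$. It therefore takes level $j$ to a level at most $2j+1$. By Lemma A.1(e),
$$V^*(z,2j+2)\le V^*(z,2j+1)\le V(z,j).$$
Also, $\sum_{j\ge2}V(z,j)\le\int_1^MV(z,Q)\,dQ\le2M\mathcal E|z|$. Bounding $V^*(z,0)$, $V(z,0)$ and $V(z,1)$ by Proposition 2.3(ii), we obtain
$$\sum_{k\ge0}V^*(z,k)\le\Big(\tfrac32K_0+2\big(K_0+\tfrac12K_0+2\big)\Big)M\mathcal E|z|\le5K_0M\mathcal E|z|.\tag{9}$$

Now scan those of $a_1,\dots,a_t$ that differ from $o$. Call the first one an *anchor*. Call a later one an anchor if it lies outside $B(z)$, where $z$ is the preceding anchor. Every scanned state lies in $B(z)$ for some anchor $z$.

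Between an anchor $z$ and the next one, ADV travels more than $|z|/2$. The last anchor has $|z|\le A_t$. So the sum of $|z|$ over all anchors is at most $3A_t$. Since $|I|\le3M/2\le24\mathcal E$, inequality (9) gives
$$\sum_{k\in I}\Big(A_t+\frac1M\max_{s\le t}V(a_s,k)\Big)\le(24+15K_0)\mathcal EA_t\le16K_0\mathcal EA_t.$$
This is (R2), and Lemma B.1 proves the theorem.

For randomized ADV, we note that (2) is measurable. Indeed, fix $z_1,\dots,z_n$ and the differences $\ell_i-d(z_{i-1},z_i)$. Then $\int_k^Mc$ is continuous in $z_0\ne o$, so $V(\cdot,k)$ is lower semicontinuous. ∎

### B.3 Proof of Theorem 3.2

The reserves (3) satisfy (R1) and (R2) by construction. Compute $V_M$ in $Y$, and write $\mathcal E=\mathcal E_Y(M)$. We have $|a_t|\le A_t$ and $k+1\le|I|\le24\mathcal E$. Proposition 2.3(ii) therefore gives
$$A_t+\frac{V_M(a_t,k)}M\le\frac{(24+K_0)\mathcal EA_t}{k+1}.$$
So (R3) holds with $K=2J(24+K_0)\mathcal E/\theta$, where $J=\mathcal O(\log(2/\epsilon))$. Apply Lemma B.1. ∎

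## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

Fix a $(1+\epsilon,\rho)$-bicompetitive algorithm. A $(1+\epsilon)$-consistent, $\rho$-robust algorithm is one of these, since the offline optimum costs at most $R_T$.

Consider a prefix after which ADV is at a point $z\ne o$ and the algorithm is in $\{o,z\}$. Let $A$ be the cost of ADV, let $C$ be the algorithm's expected cost, and let $q$ be its probability of being at $o$. The input could end with one more request, equal to zero at $z$ and infinite elsewhere. Consistency therefore implies
$$s:=(1+\epsilon)A-C-q|z|\ge0.$$
We track the quantity $w=s/2+q|z|$.

**First phase.** Fix $z\ne o$ and $\delta>0$. Repeat the request that costs $\delta$ at $o$, zero at $z$, and $\infty$ elsewhere. ADV moves to $z$ and ROB stays at $o$. Let $p_n$ be the algorithm's probability of being at $o$ after $n\ge1$ requests. At that time $A=|z|$ and $C\ge(1-p_n)|z|+\delta\sum_{i\le n}p_i$. Thus $0\le s\le\epsilon|z|-\delta\sum_{i\le n}p_i$, which gives
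$$\delta\sum_{i\ge1}Np_i\le2|z|\qquad\text{and}\qquad w\le(1+Np_n)|z|/N.\tag{10}$$

We claim that for every $n\ge1$,
$$V_N(z,1+Np_n)\le\rho Nn\delta.\tag{11}$$

**Second phase.** To prove (11), assume that $Q_0=1+Np_n<N$, and take any walk $z_0=z,\dots,z_k$ with this initial level. Deleting the steps with level at least $N$ does not change $\int_{Q_0}^Nc$. So we may assume $Q_k<N$, and then all $z_i\ne o$.

After the first $n$ requests, issue one request for each step $i$ of the walk. It costs zero at $o$, $\ell_i-d(z_{i-1},z_i)$ at $z_i$, and $\infty$ elsewhere. ADV follows the walk and ROB stays at $o$. Let $q_i,s_i,w_i$ be the values after step $i$, with index $0$ denoting the start of this phase.

Let $m\ge q_i$ be the probability that the algorithm is at $o$ immediately before or immediately after step $i$. The expected cost of this step is at least
$$(1-m)\ell_i+(m-q_{i-1})|z_{i-1}|+(m-q_i)|z_i|.$$
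It follows that $s_i-s_{i-1}\le\epsilon\ell_i-2mg_i+2q_{i-1}|z_{i-1}|$. Since $g_i>0$,
$$s_i/2+q_ig_i\le w_{i-1}+\ell_i/N.$$
Because $s_i\ge0$ and $g_i\le|z_i|$, we get $w_i\le\frac{|z_i|}{g_i}(w_{i-1}+\ell_i/N)$. By (1), (10), and induction, $w_i\le Q_i|z_i|/N$.

End the input with a request that is zero at $o$ and infinite elsewhere. The algorithm's total expected cost is
$$(1+\epsilon)(|z|+L_k)+|z_k|-2w_k\ \ge\ c_k+\tfrac2N\big(L_k-Q_k|z_k|\big)+|z|.\tag{12}$$

On the other hand, (1) gives
$$Q_i(c_i-c_{i-1})=2Q_i(|z_i|-g_i)=2\big(Q_i|z_i|-Q_{i-1}|z_{i-1}|-\ell_i\big).$$
Therefore
$$\int_{Q_0}^Nc=(N-Q_0)c_0+\sum_{i=1}^k(N-Q_i)(c_i-c_{i-1})=Nc_k+2\big(L_k-Q_k|z_k|\big)+Q_0|z|.$$
So the cost in (12) is at least $\frac1N\int_{Q_0}^Nc$. Since ROB pays $n\delta$, this proves (11).

**Integration.** Let $y\in[n\delta,(n+1)\delta)$ with $n\ge1$. By (11) and monotonicity, the set $\{Q\in[1,N]:V_N(z,Q)>\rho Ny\}$ has length at most $Np_n$. For $y<\delta$ it has length at most $N$. Integrating over $y$ and using (10), we get
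$$\int_1^NV_N(z,Q)\,dQ\le\rho N\Big(\delta N+\delta\sum_{n\ge1}Np_n\Big)\le\rho N(\delta N+2|z|).$$
Let $\delta\to0$ and take the supremum over $z$. ∎

### C.2 Proof of Proposition 4.2

Assume $N>64$. For $\lambda\in[\sqrt N,N/8]$, put $g=8\lambda/N\le1$. Define the metric space $X_\lambda=\{o,z,z'\}$ by
$$|z|=1,\qquad|z'|=\lambda,\qquad d(z,z')=1+\lambda-2g.$$

We first show that $\rho_{X_\lambda}(\epsilon/2)=\mathcal O(\lambda^2)$. By Theorem 3.1 with $\theta=\frac12$, it suffices to bound $\mathcal E_{X_\lambda}(M)$ for $M=4N$. We use the identity
$$\int_0^M\!\!\int_Q^M2\big(1+\ln(u/Q)\big)\,du\,dQ=2M^2.\tag{13}$$
By Lemma A.1(d), the starting point $z'$ contributes at most $M$ to the supremum defining the index.

Consider a walk from $z$ with $Q_0=Q\ge1$. Suppose that it first reaches $z'$ at step $j$, with $Q_j<M$. Then $z_0=\dots=z_{j-1}=z$, $\ell_j\le2\lambda$, and $Q_j\ge(Q+\lambda-1)/g$. It follows that $Q<32\lambda$ and $Q_j\ge M/32$. Apply Lemma A.1(d) before and after step $j$. For every walk from $z$ and every $u\in(Q,M]$, we obtain
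$$c(u)\le2\big(1+\ln(u/Q)\big)+11\lambda\,\mathbb 1\{Q<32\lambda\}.$$
Hence $\mathcal E_{X_\lambda}(M)\le M+176\lambda^2\le180\lambda^2$.

Next, the direct step from $z$ to $z'$ takes level $\lambda$ to a level at most $3\lambda/g=3N/8$. So $V_N(z,\lambda)\ge N\lambda/2$ in $X_\lambda$.

Suppose that a metric-oblivious algorithm has ratio at most $K\lambda^2$ on every $X_\lambda$. Run the first phase of Section C.1 at $z$. The probabilities $p_n$ do not depend on $\lambda$. For each $n$ such that $\lambda=1/(4Kn\delta)$ lies in $[\sqrt N,N/8]$, inequality (11) in $X_\lambda$ gives $V_N(z,1+Np_n)\le N\lambda/4$. Thus
$$Np_n>\lambda-1\ge\frac1{8Kn\delta}.$$
Sum over these $n$, use (10), and let $\delta\to0$. This gives $K\ge\frac1{16}\ln(\sqrt N/8)$. ∎

### C.3 Proof of Theorem 4.3

Fix a $(1+2\alpha,1+2\beta)$-bicompetitive algorithm on $\mathbb R$, where $o=0$ and $\alpha=1/N$. A *history* is a finite sequence of positive pairs $(A_t,R_t)$ that is nondecreasing in both coordinates. Request $t$ is zero on $\{A_t,-R_t\}$ and infinite elsewhere. ADV is at $A_t$ and ROB is at $-R_t$.

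For a history ending at $(A,R)$, let $C$ be the algorithm's expected cost and $p$ its probability of being at $A$. Put
$$W=\tfrac12\big(C-pA-(1-p)R\big)\ge0.$$
A final request could force either $A$ or $-R$, so
$$W-Rp\le\alpha A-R,\qquad W+Ap\le\beta R.$$

The cost of a step is the increase in the distance from $0$, plus twice the old distance if the algorithm changes sides. So any one-step extension of the history, with new values $W'$ and $p'$, satisfies
$$W-Rp\le W'-Rp',\qquad W+Ap\le W'+Ap'.\tag{14}$$

For $x>0$, let $\varphi(x)$ and $\psi(x)$ be the suprema of $(W-Rp)/A$ and $(W+Ap)/A$, respectively, over histories ending with $R/A=x$. Then
$$-x\le\varphi(x)\le\alpha-x,\qquad0\le\psi(x)\le\beta x.\tag{15}$$

Let $x'=x+\delta$ with $\delta>0$. Take a history with ratio $x$, and raise $R$ to $R'=x'A$. Then $W'-Rp'$ is a convex combination of $W'-R'p'$ and $W'+Ap'$, with weight $\delta/(1+x')$ on the latter. By (14),
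$$\varphi(x')-\varphi(x)+\delta\,\frac{\psi(x')-\varphi(x')}{1+x'}\ge0.\tag{16}$$

Now take a history with ratio $x'$, and raise $A$ to $A'=Ax'/x$. Then $W'+Ap'$ is a convex combination of $W'+A'p'$ and $W'-Rp'$, with weight $\delta/(x'(1+x))$ on the latter. By (14),
$$x'\psi(x)-x\psi(x')+\delta\,\frac{\varphi(x)-\psi(x)}{1+x}\ge0.\tag{17}$$

Put $u=N-1$, and let $v>0$ solve $uv\,e^{2+u+v}=1$. On $[v,1/u]$, define
$$\mu(x)=\frac{\ln(x/v)+x-v}{(1+x)^2},\qquad\nu(x)=\frac1x-\mu(x)=\frac{2+v+1/x-\ln(x/v)}{(1+x)^2}.$$
Both functions are nonnegative, and $\mu(v)=\nu(1/u)=0$. Differentiation gives
$$\mu'=\frac{\nu-\mu}{1+x}=2\nu+x\nu'.\tag{18}$$

Take a uniform grid on $[v,1/u]$ with spacing $\delta$. For each pair of consecutive grid points $x<x'$, multiply (16) by $\mu(x')$ and (17) by $\nu(x)$. Add all these inequalities. At an interior grid point $x$, the coefficients of $\varphi(x)$ and $\psi(x)$ are
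$$\delta\Big(\frac{\nu-\mu}{1+x}-\mu'\Big)+\mathcal O(\delta^2)\qquad\text{and}\qquad\delta\Big(2\nu+x\nu'-\frac{\nu-\mu}{1+x}\Big)+\mathcal O(\delta^2),$$
where the constants may depend on $u$ and $v$. Both are $\mathcal O(\delta^2)$ by (18).

At the endpoints, the coefficients of $\varphi(1/u)$ and $\psi(v)$ tend to $u$ and $1$, and the other two tend to $0$. By (15), $\varphi$ and $\psi$ are bounded on the interval. Letting $\delta\to0$ gives
$$0\le u\,\varphi(1/u)+\psi(v)\le\alpha u-1+\beta v.$$
Hence $\beta\ge1/(Nv)$. Since $1/v\ge(N-1)e^{N+1}$, we conclude that $1+2\beta\ge1+(2-\epsilon)e^{1+2/\epsilon}$. ∎

## D Proofs for Section 5

Let $\Lambda(M)$ be the supremum of $|z_n|/|z_0|$ over walks with $z_0\ne o$, $Q_0=1$ and $Q_n\le M$.

**Lemma D.1.** *For $M\ge2$, $\mathcal E_X(M)\le M\Lambda(M)$. For $M\ge3$, $\mathcal E_X(M)\ge\Lambda(M)/(2e^2M^3)$. Consequently,*
$$\ln\rho_X(\epsilon)=\ln\Lambda(2/\epsilon)\pm\mathcal O(\log(1/\epsilon)).$$

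*Proof.* Consider a walk with $Q_0\ge1$. Every point with level below $M$ has $|z_i|\le\Lambda(M)|z_0|$. Lemma A.1(d) and (13) then give the upper bound.

For the lower bound, take a walk with $Q_0=1$ and $Q_n\le M$. Let $s$ be the last index with $Q_s\le M-2$. By Lemma A.1(a) and (c), $|z_n|\le Me^2|z_s|$. Replacing $Q_0$ by $Q\in[1,1+1/M]$ multiplies each level by at most $Q$, so the level at $s$ stays below $M-1$. Hence $V_M(z_0,Q)\ge|z_s|$ for these $Q$, and $\mathcal E_X(M)\ge|z_s|/(2M^2|z_0|)$.

The last assertion follows from (4). ∎

### D.1 Proof of Theorem 5.1

By Lemma D.1, it suffices to estimate $\log_2\Lambda(M)$.

**Upper bound.** Take a walk with $Q_0=1$ and $Q_n\le M$. Consider a step with ratio $\lambda=|z_i|/|z_{i-1}|>1$. The triangle inequality for $d^s$ gives $\ell_i\ge(\lambda^s-1)^{1/s}|z_{i-1}|$. Thus
$$g_i\le m(\lambda)|z_{i-1}|,\qquad m(\lambda)=\tfrac12\big(1+\lambda-(\lambda^s-1)^{1/s}\big).$$
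We have $2m'(\lambda)=1-(1-\lambda^{-s})^{1/s-1}$. So $m$ is convex, and it decreases strictly from $m(1)=1$ to the limit $\frac12$.

Fix $\lambda_0>1$, and put $m_0=m(\lambda_0)$ and $\eta=(1-m_0)/(\lambda_0-1)$. There are two kinds of steps with $\lambda>1$.

(1) If $\lambda\le\lambda_0$, convexity gives
$$\ln(Q_i/Q_{i-1})\ge1-m(\lambda)\ge\eta(\lambda-1)\ge\eta\ln\lambda.$$
The product of the ratios of these steps is therefore at most $M^{1/\eta}$.

(2) If $\lambda>\lambda_0$, then
$$Q_i\ge(Q_{i-1}+\lambda-1)/m_0\ge\max\{Q_{i-1},\lambda\}/m_0.$$
So the $j$th such step, counted from the end, has $\lambda\le Mm_0^j$.

Combining the two cases gives
$$\log_2\Lambda(M)\le\frac{\log_2M}\eta+\sum_{j\ge1}\max\{0,\log_2(Mm_0^j)\}\le\frac{\log_2M}\eta+\frac{\log_2^2M}{2\log_2(1/m_0)}.$$
Divide by $\log_2^2M$, let $M\to\infty$, and then let $\lambda_0\to\infty$.

**Lower bound.** Each of the listed spaces contains points with $|z_i|=2^{i(i+1)/2}$ and $d(z_{i-1},z_i)\le|z_i|$. In a normed space, choose them on a ray from $o$. Take $\ell_i=|z_i|$ and $Q_0=1$. Then (1) reads $Q_i=2Q_{i-1}+2^{i+1}$, so $Q_i=(2i+1)2^i$.

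The largest $n$ with $Q_n\le M$ is $(1-o(1))\log_2M$. Hence $\log_2\Lambda(M)\ge n(n+1)/2=(\frac12-o(1))\log_2^2M$. ∎

### D.2 Proof of Theorem 5.2

Root the tree at $o$, and take a walk with $Q_0=1$ and $Q_n\le M$. We claim that if $w$ lies on the path from $o$ to $z_i$ and is $j\ge1$ edges from $o$, then $|w|\le M^{j-1}|z_0|$. This is clear for $i=0$.

For the inductive step, let $w^*$ be the lowest common ancestor of $z_{i-1}$ and $z_i$. Then $0<g_i\le|w^*|$, so $w^*\ne o$. The claim holds for $w^*$ and its ancestors other than $o$ by induction. Every vertex $w$ below $w^*$ on the path to $z_i$ satisfies
$$|w|\le|z_i|\le|z_{i-1}|+\ell_i\le Q_ig_i\le M|w^*|.$$
This proves the claim.

Thus $\Lambda(M)\le M^{H-1}$, and Lemma D.1 gives $\mathcal E_X(M)\le M^H$. Apply Theorem 3.1 with $\theta=1/(H+1)$, for which $M^H\le eN^H$.

For the lower bound, let $N>4H$, and take a path $o,z_0,\dots,z_{H-1}$ with $|z_i|=(N/(2H))^i$. Each step from $z_{i-1}$ to $z_i$ raises the level by less than $N/(2H)$. So for $Q\le N/4$ the final level is at most $3N/4$, and
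$$V_N(z_0,Q)\ge\tfrac N4\big(N/(2H)\big)^{H-1}.$$
Hence $\mathcal E_X(N)=\Omega(N^H)$ for fixed $H$, and Theorem 4.1 applies. ∎

### D.3 Proof of Theorem 5.3

Rewrite (1) as
$$Q_i=\frac{|z_{i-1}|}{g_i}\Big(Q_{i-1}+\frac{\ell_i}{|z_{i-1}|}\Big).$$
A walk with $Q_0=1$, relative length at most $L$ and bend at most $\eta$ therefore has $Q_n\le e^\eta(1+L)$. Taking $\eta$ small gives
$$S(L)\le\Lambda(L+2).\tag{19}$$
A step of relative length $x$ multiplies the distance from $o$ by at most $1+x$. Hence $1\le S(L,\eta)\le e^L$ for every $\eta\in(0,\infty]$.

Conversely, take a walk with $Q_0=1$ and $Q_n\le M$. Reducing each $\ell_i$ to $d(z_{i-1},z_i)$ does not raise any level. By Lemma A.1(a), the resulting walk has relative length at most $M$ and bend at most $\ln M$.

Cut the walk into blocks, ending each block at the first step where its relative length exceeds $L$. There are at most $M/L$ blocks, followed by a remainder of relative length at most $L$. Call a block without its last step a *core*. We bound the contributions to $\ln(|z_n|/|z_0|)$ as follows.

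- The last step of a block of relative length $x>L$ contributes at most $\ln(1+x)\le x\ln(1+L)/L$.
- A core with bend at most $\eta$ contributes at most $\ln S(L,\eta)$.
- There are at most $(\ln M)/\eta$ other cores. Each of these, and the remainder, contributes at most $L$.

Therefore
$$\ln\Lambda(M)\le\frac ML\big(\ln S(L,\eta)+\ln(1+L)\big)+L\Big(1+\frac{\ln M}\eta\Big).$$
Divide by $M$, and let $M\to\infty$, then $\eta\to0$, and then $L\to\infty$. This gives
$$\limsup_{M\to\infty}\frac{\ln\Lambda(M)}M\le\liminf_{L\to\infty}\frac{\ln S(L)}L.$$
Together with (19), this shows that both limits exist and are equal. Lemma D.1 then gives the formula for $\rho_X(\epsilon)$.

Finally, let $X=\{0,1,\lambda,\lambda^2,\dots\}$. An outward step has some ratio $\lambda'\ge\lambda$ and relative length $\lambda'-1$. Since $\ln x/(x-1)$ is decreasing, $\ln S(L)\le L\ln\lambda/(\lambda-1)$. The walk through consecutive powers of $\lambda$ has zero bend, and it gives $\ln S(L)\ge\lfloor L/(\lambda-1)\rfloor\ln\lambda$. Hence $\gamma_X=\ln\lambda/(\lambda-1)$. ∎
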